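# Instance-Optimal Learning With Occam's Razor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, on every target function, the shortest program consistent with the data has at most twice the error of any computable learner given slightly fewer examples, up to additive terms that do not depend on the target. This holds when the instance distribution has a short description. It fails for general distributions, and holds for all of them once programs may read polynomially many unlabeled examples. As consequences, the shortest program learns VC classes without the usual logarithmic factor, and it follows the Gibbs learning curve in teacher–student problems.

## 1 Introduction

The most literal form of Occam's razor is the rule $\mathsf{MDL}(S)$, which searches all programs and keeps the shortest one that labels the training set $S$ correctly. Its classical guarantee [BEHW87] is that, with $m$ examples, its error is with high probability at most

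$$O\left(\frac{|\mathsf{MDL}(S)|}{m}\right). \tag{1.1}$$

This is often far from what a purpose-built algorithm achieves. A class of VC dimension $d$ can be learned with expected error $d/m$ [HLW94]. But the labels alone can carry order $d\log(m/d)$ bits, so (1.1) loses a logarithmic factor, and some consistent rules do suffer that loss [AO07]. For a halfspace in dimension proportional to $m$, the labels carry $\Theta(m)$ bits, and (1.1) says very little.

So we ask: *is Occam's razor as good as the best learning algorithm for the problem at hand?* Is the logarithmic factor real, or an artifact of the bound? If some algorithm predicts well although no short program fits the data, does the shortest one still predict well? What is its learning curve?

We show that the shortest program is within a factor of two of every computable learner, target by target and at every sample size. The complexity of the target does not enter the guarantee, and the factor two is optimal. The rule needs some knowledge of the instance distribution, and either a short description of it or unlabeled data will do. Without either, it can fail on a class of VC dimension two.

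We know of no earlier constant-factor comparison of this kind. Converses of Occam's razor [Sch90, BP92, LTV03] turn learners into compressors, but lose polynomial factors. The guarantee of Lattimore and Hutter [LH13] scales with the complexity of the target. In sequential prediction, the general bounds for MDL are exponentially worse than those for Bayes mixtures [PH05]. Closest to our result, Manoj and Srebro [MS23] compare $\mathsf{MDL}$ with a *fixed short predictor* of error $\alpha$. They require no knowledge of the instance distribution, and obtain error of order $\alpha\log(1/\alpha)$ in general and $2\alpha(1-\alpha)$ under independent label noise. A factor of two also appears in Donoho's analysis of minimum-complexity denoising [Don02], and in the comparison of Gibbs and Bayes prediction under a correct prior [HKS94].

Our analysis uses the fact that $\mathsf{MDL}(S)$ is shortest, even when it is long. In Section 3 we construct small families of predictors that fit prescribed labelings. In Section 4 we use them to show that if the training instances did not look like a fresh sample to $\mathsf{MDL}(S)$, then a shorter consistent program would exist. The principle that a minimal description has no room for information about the instances appears in [MS23] for independent label noise, where the minimal length is known explicitly. Vereshchagin and Vitányi [VV04] prove a related principle when models are arbitrary finite sets. There, an atypical model can be improved by passing to a subset. A predictor must label every instance, so we need a different construction.

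**Notation.** Logarithms are base 2 and $H$ is Shannon entropy. For $\bar x=(x_1,\dots,x_m)$ and a function $g$, we write $g(\bar x)=(g(x_1),\dots,g(x_m))$. For a family $\Gamma$ of functions, $\Gamma(\bar x)=\{g(\bar x):g\in\Gamma\}$. The first $n$ terms of a sequence $z$ are $z_{\le n}$. Constants in $O(\cdot)$ depend only on the programming language.

## 2 Formal Setup and Main Results

Instances lie in $\mathcal X=\{0,1\}^b$ and have distribution $\nu$, the *marginal*. The target is an arbitrary function $f:\mathcal X\to\{0,1\}$. The training set is $S=(x_i,f(x_i))_{i\le m}$ with $\bar x\sim\nu^m$, and $S_k$ consists of its first $k$ examples. For $p,p':\mathcal X\to[0,1]$, let

$$\Delta(p,p')=\mathbb E_{x\sim\nu}|p(x)-p'(x)|,\qquad L(p)=\Delta(p,f).$$

Thus $L(p)$ is the error of predicting 1 with probability $p(x)$.

Fix a universal prefix-free programming language, and let $|u|$ be the length of the program $u$. Any fixed algorithm with $w$ bits of hard-coded data can then be written in $w+O(\log w)$ bits. A *predictor* is a program that halts and outputs a bit on every $x\in\mathcal X$. We let $\mathsf{MDL}(S)$ be the shortest predictor consistent with $S$, with ties broken by any fixed rule.

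A *learner* is a program $A$ that halts on every sequence of $k$ labeled examples and returns the table of a rational-valued function $p:\mathcal X\to[0,1]$. A learner with boundedly many coin flips is covered by averaging its predictions. For a distribution with rational probabilities, $|\nu|$ is the length of a program that prints its table. For example, the uniform distribution has $|\nu|=O(\log b)$. No running times are restricted.

Throughout, $m\ge2$, $0\le k<m$ and $0<\delta\le1/2$.

**Theorem 2.1 (Described Marginal).** *For every marginal $\nu$ with rational probabilities, every target $f$ and every learner $A$, with probability at least $1-\delta$,*

$$L(\mathsf{MDL}(S))\le 2L(A(S_k))+O\left(\frac{\kappa}{m-k}+\sqrt{L(A(S_k))\cdot\frac{\kappa}{m-k}}\right), \tag{2.1}$$

*where $\kappa=|\nu|+|A|+\log(mb/\delta)$.*

Taking $k=\lfloor0.99m\rfloor$, say, gives error at most $2.01\,L(A(S_k))+O(\kappa/m)$. The rule $\mathsf{MDL}$ is told neither $\nu$ nor $A$. We pay for the source code of the learner, and not for the size of the model it outputs.

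For an arbitrary marginal, we give all programs read access to a sequence $Z$ of unlabeled examples. We write $\mathsf{MDL}(S\mid Z)$ for the shortest consistent predictor with this access. The competing learner may read $Z$ as well, and must halt for every $Z$.

**Theorem 2.2 (Arbitrary Marginal).** *There is a constant $C$ for which the following holds. Draw $N$ uniformly from $\{1,\dots,\lceil(m/\delta)^C\rceil\}$ and $Z\sim\nu^N$, independently of $S$. For every marginal $\nu$, every target $f$ and every learner $A$, with probability at least $1-\delta$, inequality (2.1) holds for $\mathsf{MDL}(S\mid Z)$ and $A(S_k,Z)$, with*

$$\kappa=|A|+\log(mb/\delta).$$

Every guarantee for a computable learner therefore transfers to Occam's razor. In particular, the factor $\log(m/d)$ disappears.

**Corollary 2.3 (VC Classes).** *Suppose $f$ belongs to a class of VC dimension $d\ge1$ that is listed by a program of length $c$. Let $\kappa=|\nu|+c+\log(mb)$. Then*

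$$\mathbb E\,L(\mathsf{MDL}(S))\le\frac{2d+O(d^{2/3}\kappa^{1/3}+\kappa)}{m},$$

*and with probability at least $1-2\delta$ the error is $O((d+\kappa+\log(1/\delta))/m)$. Both bounds hold for $\mathsf{MDL}(S\mid Z)$ under every marginal, without the term $|\nu|$. For the first bound, $Z$ is drawn with $\delta=1/m$.*

When $d\ge\kappa$, this is the optimal distribution-free rate, and a single rule attains it for all such classes.

For a random target we can identify the error exactly. Let $f$ be drawn from a prior $\pi$ with rational probabilities, independently of the instances. The *Gibbs rule* knows $\pi$ and returns a sample from the posterior. Let $G(m)$ be its expected error with $m$ examples.

**Theorem 2.4 (Learning Curve).** *With $\kappa=|\nu|+|\pi|+\log(mb)$,*

$$\big|\mathbb E\,L(\mathsf{MDL}(S))-G(m)\big|\le2\sqrt{G(k)-G(m)}+O\left(\sqrt{\frac{\kappa}{m-k}}\right).$$

Consider a sequence of problems with $|\nu|+|\pi|=o(b)$ in which $G(\lfloor\alpha b\rfloor)$ converges to a function of $\alpha>0$. Take $k=\lfloor(\alpha-\epsilon)b\rfloor$, let $b\to\infty$, and then let $\epsilon\to0$. The error of $\mathsf{MDL}$ converges to the same function at each of its continuity points. For the perceptron with binary weights, this curve was determined rigorously in [BKM+19]. The shortest program follows it, including the drop to zero at $m\approx1.249\,b$, without being told that the target is a halfspace.

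## 3 Constructing Shorter Consistent Predictors

We first record a worst-case bound on the length of $\mathsf{MDL}(S)$.

**Lemma 3.1** (from [MS23, Theorem 3.1]). *Every labeling of at most $m$ distinct points of $\{0,1\}^b$ is realized by a predictor of length at most $\Lambda$, for an integer $\Lambda=m+O(\log(mb))$.*

**Overview and Intuition: How can we describe labels without describing instances?** Suppose that, once we see all the instances $\bar x$, we can narrow their labels down to a list $F(\bar x)$ of $M$ candidates. We would like a consistent predictor with about $\log M$ bits. A position in the list is not such a predictor. A predictor sees one instance at a time, so it cannot compute $F(\bar x)$, and storing $\bar x$ could cost $mb$ bits.

Instead, we prepare a family of about $M$ functions before seeing $\bar x$. When $\nu$ is known, this can be done greedily. If some target often produces a listed labeling that our family misses, we add that very target to the family. Each addition makes progress on the lists, so there are few additions, however many targets there are.

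When $\nu$ is unknown, the instances themselves may carry information about the target. We then use unlabeled data to make this information negligible.

**Formal Results.** In both lemmas, lists are subsets of $\{0,1\}^m$, $M\ge0$ is rational, and $1/\eta$ is a positive integer. Families may be empty.

**Lemma 3.2.** *Suppose $\nu$ has rational probabilities and $\mathbb E|F(\bar x)|\le M$. From $\nu$, $F$ and $\eta$ one can compute a family $\Gamma$ of at most $M/\eta$ functions such that, for every $f$,*

$$\Pr\big[f(\bar x)\in F(\bar x)\setminus\Gamma(\bar x)\big]\le\eta.$$

*Proof.* Start with $\Gamma=\emptyset$. While some $f$ violates the inequality, add the lexicographically first such $f$ to $\Gamma$. This lowers $\mathbb E|F(\bar x)\setminus\Gamma(\bar x)|$ by more than $\eta$. That expectation starts at most $M$ and stays nonnegative. Each step is a finite computation with rational numbers. ∎

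For an unknown marginal, we allow the list to depend also on $m$ unlabeled examples. Put $J=3m^2/\eta^2$ and $N_0=J+J^2$.

**Lemma 3.3.** *Suppose that $\mathbb E|F(\bar x,\bar z)|\le M$ for every $\nu$, where $\bar x,\bar z\sim\nu^m$ are independent. From $F$, $M$ and $\eta$ one can compute families $(\Gamma_W)_{W\in\mathcal X^{N_0}}$, each of size at most $3mbM/\eta^3$, such that for every $\nu$ and $f$,*

$$\Pr_{\bar x\sim\nu^m,\;W\sim\nu^{N_0}}\big[f(\bar x)\in F(\bar x,W_{\le m})\setminus\Gamma_W(\bar x)\big]\le8\eta. \tag{3.1}$$

*Proof.* Write $F$ for $F(\bar x,W_{\le m})$, and let $M'=\lfloor M/\eta\rfloor$. Markov's inequality gives $\Pr[|F|>M']\le\eta$. If $M'=0$, empty families suffice, so assume $M'\ge1$.

Consider a game in which we choose a map from $W$ to families of at most $M'/\eta^2$ functions, and an opponent chooses $(\nu,f)$. Our loss is the probability in (3.1).

First fix a finitely supported distribution over $(\nu,f)$. Lemma A.2 in the Appendix supplies a random function $\hat g$ and conditional distributions $q$ over labelings. Let $\Gamma_W$ consist of $M'/\eta^2$ copies of $\hat g$, drawn independently given $W$. Consider the event

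$$|F|\le M',\qquad \bar y\in F,\qquad q(\bar y)<\eta/M'.$$

Its probability is at most $\eta$ when $\bar y\sim q$. By Lemma A.2(a), its probability is at most $2\eta$ when $\bar y=f(\bar x)$. Whenever $q(f(\bar x))\ge\eta/M'$, Lemma A.2(b) shows that all copies miss $f(\bar x)$ with probability at most

$$(1-\eta/M')^{M'/\eta^2}\le e^{-1/\eta}\le\eta.$$

Including the event $|F|>M'$, our average loss is at most $4\eta$.

We have finitely many pure strategies, and the opponent's loss vectors form a compact set. By the minimax theorem, one distribution over maps has expected loss at most $4\eta$ for every $(\nu,f)$.

It remains to remove the randomness. Say that $(\bar x,\bar y)$ is *likely covered* at $W$ if the random family at $W$ realizes $\bar y$ on $\bar x$ with probability at least $1/2$. For every $(\nu,f)$, the probability that $f(\bar x)$ lies in $F$ and is not likely covered is at most $8\eta$. For each $W$, take the union of $m(b+1)+1\le3mb$ independent draws of the family. There are only $2^{m(b+1)}$ pairs $(\bar x,\bar y)$, so with positive probability this union covers every likely covered pair. Fixing such a union for each $W$ gives (3.1).

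Finally, search for the lexicographically first map that satisfies (3.1) and the size bound. For a given map, (3.1) is a finite set of polynomial inequalities with rational coefficients, required to hold for all $\nu$ in the simplex. This is decidable by Tarski's theorem. ∎

The union bound over samples is in the style of Newman [New91]. Combining it with a search for the lexicographically first solution, to obtain a short predictor, is the technique used for hash functions in [MS23].

## 4 Generalization

We now show that $\mathsf{MDL}(S)$ behaves as though it had been chosen before the training instances were drawn.

A *test* is a program $T$ that accepts or rejects every triple $(g,\bar x,t)$, where $g$ is the table of a Boolean function and $t\ge2$ is an integer. We require that, for every fixed $g$ and $t$,

$$\Pr_{\bar x\sim\nu^m}[T\text{ rejects }(g,\bar x,t)]\le2^{-t}.$$

**Theorem 4.1.** *Let $T$ be a test and $\kappa=|\nu|+|T|+\log(mb/\delta)$. There is an integer $t$ with $\kappa\le t\le O(\kappa)$ such that, for every target $f$, $T$ accepts $(\mathsf{MDL}(S),\bar x,t)$ with probability at least $1-\delta/2$.*

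A union bound over programs would need $t$ to exceed $|\mathsf{MDL}(S)|$, which can be of order $m$.

*Proof.* For each $\ell\le\Lambda$, enumerate the predictors of length $\ell$ by running all programs of that length on all of $\mathcal X$ in parallel. Their number $n_\ell\le2^\ell$ need not be computable. As in algorithmic statistics [GTV01, VV04], split the enumeration into consecutive blocks according to the binary expansion of $n_\ell$, largest block first.

A block of size $2^j$ occupies positions $i2^j+1,\dots,(i+1)2^j$ for some $0\le i<2^{\ell-j}$. So it can be computed from $b,\ell,j$ and $\ell-j$ further bits. There are at most $(\Lambda+1)^2$ blocks in total, and they do not depend on $S$.

Let $1/\eta=\lceil2(\Lambda+1)^2/\delta\rceil$. For a block $B$ with parameters $\ell$ and $j$, define

$$F_B(\bar x)=\{u(\bar x):u\in B,\ T\text{ rejects }(u,\bar x,t)\}.$$

Then $\mathbb E|F_B(\bar x)|\le2^{j-t}$, and Lemma 3.2 gives a family $\Gamma_B$ of size at most $2^{j-t}/\eta$.

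Each member of $\Gamma_B$ is computed by a predictor that reconstructs $B$, runs the greedy procedure, and looks up its input in the appropriate table. This predictor stores the position of the block, the position of the member, the programs for $\nu$ and $T$, and the integers $m,b,\ell,j,t,1/\eta$. Its length is at most

$$(\ell-j)+\Big(j-t+\log\frac1\eta\Big)+O(\kappa+\log t)=\ell-t+O(\kappa+\log t). \tag{4.1}$$

Take $t=\lceil C'\kappa\rceil$, with the constant $C'$ large enough that (4.1) is less than $\ell$.

With probability at least $1-\delta/2$, every block $B$ with $f(\bar x)\in F_B(\bar x)$ also has $f(\bar x)\in\Gamma_B(\bar x)$. Suppose that this holds and that $T$ rejects $\mathsf{MDL}(S)$. By Lemma 3.1, $\mathsf{MDL}(S)$ belongs to some block $B$. It is consistent with $S$, so $f(\bar x)\in F_B(\bar x)$. Hence some member of $\Gamma_B$ is consistent with $S$. By (4.1), that member has a shorter program than $\mathsf{MDL}(S)$, a contradiction. ∎

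**Competing With a Learner and Proof of Theorem 2.1.** Let $r=m-k$ and $\lambda=\sqrt{2t/r}$. Given $g$ and $\bar x$, train $A$ on the first $k$ instances as labeled by $g$, and evaluate it on the rest:

$$p_g=A\big((x_i,g(x_i))_{i\le k}\big),\qquad \widehat\Delta(g)=\frac1r\sum_{i>k}|g(x_i)-p_g(x_i)|.$$

Let $T$ reject when

$$\Big|\sqrt{\widehat\Delta(g)}-\sqrt{\Delta(g,p_g)}\Big|>\lambda.$$

For fixed $g$, condition on $x_{\le k}$ and apply Lemma A.1. The rejection probability is at most $2e^{-2t}\le2^{-t}$, so $T$ is a test. Its length is $O(|A|+|\nu|+\log(mb))$.

Take $t=O(\kappa)$ from Theorem 4.1, and write $u=\mathsf{MDL}(S)$ and $p=A(S_k)$. The test accepts $u$ with probability at least $1-\delta/2$. It accepts the fixed function $f$ with probability at least $1-2^{-t}\ge1-\delta/2$. Since $u$ and $f$ agree on the sample, $p_u=p_f=p$ and $\widehat\Delta(u)=\widehat\Delta(f)$. So with probability at least $1-\delta$,

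$$\Big|\sqrt{\Delta(u,p)}-\sqrt{L(p)}\Big|\le2\lambda. \tag{4.2}$$

In words, the learner's output is about as far from the shortest program as it is from the target. The triangle inequality now gives

$$L(u)\le L(p)+\Delta(u,p)\le2L(p)+4\lambda\sqrt{L(p)}+4\lambda^2, \tag{4.3}$$

which is (2.1). ∎

**Unlabeled Data and Proof of Theorem 2.2.** There is one new difficulty. A program that reads $Z$ may behave differently on $Z$ than elsewhere, so detecting and shortening an atypical program requires *more* unlabeled data. But the minimal length can drop only $\Lambda$ times. This is why we choose $N$ at random.

We may assume $\log b\le m$, since otherwise the claim is trivial. Then $\Lambda=O(m)$. Let $1/\eta=\lceil32(\Lambda+1)^2/\delta\rceil$, and let $N_0$ be as in Lemma 3.3. Extend $Z$ to an infinite i.i.d. sequence $z_1,z_2,\dots$, and put

$$K_n=|\mathsf{MDL}(S\mid z_{\le n})|\le\Lambda.$$

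Call $n$ *improvable* if $K_{n'}<K_n$ for all $n'\ge n+N_0$. Within each residue class modulo $N_0$, the values of $K_n$ at improvable $n$ are strictly decreasing. Hence at most $(\Lambda+1)N_0$ values of $n$ are improvable. This bound is polynomial in $m/\delta$, so for $C$ large enough,

$$\Pr[N\text{ is improvable}]\le\delta/4. \tag{4.4}$$

Now fix a possible value $n$ of $N$ and condition on $z_{\le n}$. Define $r$, $\lambda$, $p_g$ and $\widehat\Delta(g)$ as before, with $A$ also reading $z_{\le n}$. Let $\widehat\Delta'(g)$ be the average of $|g-p_g|$ over $\bar z=(z_{n+1},\dots,z_{n+m})$. Reject $g$ when

$$\Big|\sqrt{\widehat\Delta(g)}-\sqrt{\widehat\Delta'(g)}\Big|>2\lambda.$$

This rule does not use $\nu$. By Lemma A.1, it rejects a fixed $g$ with probability at most $4e^{-2t}\le2^{-t}$, whatever the marginal of $\bar x$ and $\bar z$.

Split the predictors that read $z_{\le n}$ into blocks, as in the proof of Theorem 4.1. For a block $B$, let $F_B(\bar x,\bar z)$ list the labelings of $\bar x$ by its rejected members. Apply Lemma 3.3 with $M=2^{j-t}$ and $W=(z_{n+1},\dots,z_{n+N_0})$.

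For any $n'\ge n+N_0$, a program that reads $z_{\le n'}$ can reconstruct both $B$ and $\Gamma_W$. It stores $A$ in place of $\nu$ and $T$. It also stores $n$, and its index into the family is longer by $\log(3mb/\eta^2)$ bits. These additions cost $O(\kappa)$ bits. So (4.1) still bounds its length, which is less than $\ell$ for a suitable integer $t$ with $\kappa\le t\le O(\kappa)$.

It follows that, outside an event of probability $8\eta(\Lambda+1)^2\le\delta/4$, rejection of $\mathsf{MDL}(S\mid z_{\le n})$ implies that $n$ is improvable. Averaging over $n$ and using (4.4), the predictor $u=\mathsf{MDL}(S\mid Z)$ is accepted with probability at least $1-\delta/2$.

Let $p=A(S_k,Z)$. The points $z_{N+1},\dots,z_{N+m}$ are independent of $(u,p)$, and $\widehat\Delta(u)=\widehat\Delta(f)$. By Lemma A.1, except with probability $4e^{-2t}\le\delta/2$,

$$\Big|\sqrt{\widehat\Delta'(u)}-\sqrt{\Delta(u,p)}\Big|\le\lambda\qquad\text{and}\qquad\Big|\sqrt{\widehat\Delta(u)}-\sqrt{L(p)}\Big|\le\lambda.$$

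Together with acceptance, this gives (4.2) with $4\lambda$ in place of $2\lambda$. We conclude as in (4.3). ∎

**VC Classes and Proof of Corollary 2.3.** The one-inclusion graph learner has expected error at most $d/(k+1)$ on $k$ examples [HLW94]. Given the program for the class, it can be implemented by exhaustive search in $O(c+\log(mb))$ bits. Let

$$\gamma=\min\{1/2,(\kappa/d)^{1/3}\},\qquad m-k=\lceil\gamma m\rceil.$$

Apply Theorem 2.1 with $\delta=1/m$ and take expectations. Jensen's inequality gives

$$m\,\mathbb E\,L(\mathsf{MDL}(S))\le\frac{2d}{1-\gamma}+O\left(\sqrt{\frac{d\kappa}{\gamma}}+\frac\kappa\gamma\right)=2d+O(d^{2/3}\kappa^{1/3}+\kappa).$$

For the second bound, take $k=\lfloor m/2\rfloor$ and use Hanneke's learner [Han16]. It is computable from the class, and has error $O((d+\log(1/\delta))/k)$ with probability at least $1-\delta$. For arbitrary marginals, use Theorem 2.2 instead. ∎

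**Random Targets and Proof of Theorem 2.4.** Let $p_j(x)=\Pr[f(x)=1\mid S_j]$. With $x\sim\nu$ a fresh instance,

$$G(j)=\mathbb E\,L(p_j)=2\,\mathbb E\big[p_j(x)(1-p_j(x))\big].$$

Since $p_j(x)$ is a martingale in $j$,

$$\mathbb E\,(p_m(x)-p_k(x))^2=\tfrac12\big(G(k)-G(m)\big). \tag{4.5}$$

Let $A$ output $p_k$, and output the constant $1/2$ on samples that no function in the support of $\pi$ fits. Then $|A|=O(\kappa)$. Write $u=\mathsf{MDL}(S)$. Inequality (4.2) with $\delta=1/m$, averaged over $f$, gives

$$\big|\mathbb E\,\Delta(u,p_k)-G(k)\big|=O\left(\sqrt{\kappa/(m-k)}\right).$$

As $u$ is Boolean and determined by $S$, we have $\mathbb E\,L(u)=\mathbb E\,\Delta(u,p_m)$. By (4.5) and Cauchy–Schwarz, this differs from $\mathbb E\,\Delta(u,p_k)$ by at most $\sqrt{G(k)-G(m)}$. Finally, $0\le G(k)-G(m)\le\sqrt{G(k)-G(m)}$. Adding the three errors proves the theorem. ∎

## 5 Tightness and Discussion

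**Tightness of the Factor Two.** Let $b=m$, let $\nu$ be uniform, and let $\pi$ label each point 1 independently with a fixed rational probability $\alpha$. Then

$$G(j)=2\alpha(1-\alpha)(1-2^{-b})^j.$$

By Theorem 2.4 with $k=\lfloor m/2\rfloor$, the expected error of $\mathsf{MDL}$ tends to $2\alpha(1-\alpha)$, in agreement with the label-noise limit of [MS23]. The learner that always predicts 0 has expected error $\alpha$. Letting $\alpha$ be small shows that the constant 2 in (2.1) cannot be lowered.

**Tightness of the Dependence on the Marginal.** We cannot drop both the term $|\nu|$ and the unlabeled data. We show this using lines over a finite field, the class with which Feldman and Xiao [FX15] separated pure private learning from online learning.

**Proposition 5.1.** *For every large even $b$, there are a class of VC dimension two, a target $f$ in it, and a marginal $\nu$ with the following properties. For every $2\le m\le b/4$, we have $L(\mathsf{MDL}(S))\ge0.4$ with probability one. A learner of length $O(\log b)$ has zero error on $k$ examples with probability $1-2^{-\Omega(k)}$, for $k\ge2$.*

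*Proof.* Identify $\mathcal X$ with $\mathbb F_Q^2$, where $Q=2^{b/2}$. The class consists of the indicators of nonvertical lines. Its VC dimension is two, because two points determine a line. For a line $R$, let $\nu$ be the equal mixture of the uniform distributions on $R$ and on $\mathcal X$.

Fix a predictor $u$ that equals 1 on a fraction $\rho$ of $\mathcal X$ and a fraction $\rho_R$ of $R$. Then

$$L(u)\ge\tfrac12(1-\rho_R)+\tfrac12(\rho-1/Q).$$

The values of a random affine function are uniform and pairwise independent. So for a random line, $\rho_R$ has mean $\rho$ and variance at most $1/(4Q)$. By Chebyshev's inequality, $\rho_R>\rho+0.1$ with probability at most $25/Q$.

By Lemma 3.1, every possible output of $\mathsf{MDL}$ for $m\le b/4$ lies in a fixed set of $2^{b/4}b^{O(1)}<Q/25$ predictors. Hence there is a line on which all of them have error at least $0.45-1/(2Q)\ge0.4$.

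The competing learner outputs the line through two distinct positive examples, if it has seen two. Until it has, each example is a new positive point with probability at least $1/4$. ∎

By Theorem 2.2, unlabeled data reduce the expected error on this problem to $O(\log(mb)/m)$. So the failure comes from the cost of describing where the instances lie.

**Approximately Shortest Programs.** Suppose a rule returns a consistent predictor within $s\le m$ bits of the shortest. Then all our upper bounds hold with $\kappa+s$ in place of $\kappa$. In the proofs, replace $\Lambda$ by $\Lambda+s$ and choose $t$ so that (4.1) is less than $\ell-s$. The rule pays for its *excess* length, whereas (1.1) charges it for its whole length.

**Remaining Questions.** Our results are statistical. The rule $\mathsf{MDL}$ is not computable, and the programs we construct are extremely slow, so the proofs do not apply to smallest circuits or networks. We have not optimized the polynomial in Theorem 2.2, and we do not know whether $N$ must be random. We also do not know whether the additive $\log m$ in Corollary 2.3 is needed when $d$ is small.

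**Summary.** One could compete with every short learner by running them all and selecting on held-out data. Occam's razor runs none of them and holds out nothing. Given a simply described marginal or enough unlabeled data, it nevertheless comes within a factor of two of each of them, on every target.

## A Information Theoretic Inequalities

The first inequality is a standard form of the Chernoff bound.

**Lemma A.1.** *Let $\hat\mu$ be the average of at least $r$ i.i.d. variables in $[0,1]$ with mean $\mu$. Then*

$$\Pr\big[|\sqrt{\hat\mu}-\sqrt\mu|>\lambda\big]\le2e^{-r\lambda^2}.$$

*Proof.* By [Hoe63, Theorem 1], the tail beyond $a$, on either side of $\mu$, has probability at most $e^{-r\,\mathrm{kl}(a\|\mu)}$, where $\mathrm{kl}$ is the Bernoulli divergence in nats. For any distributions $P$ and $P'$, the inequality $-\ln v\ge1-v$ gives

$$-2\sum P\ln\sqrt{P'/P}\ \ge\ 2-2\sum\sqrt{PP'}\ =\ \sum\big(\sqrt P-\sqrt{P'}\big)^2.$$

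Hence $\mathrm{kl}(a\|\mu)\ge(\sqrt a-\sqrt\mu)^2$. ∎

The second says that, given enough unlabeled data, the labels of a sample can be imitated by a function chosen without seeing that sample. Its proof adapts the entropy argument for finite de Finetti theorems [BH13, GK21]. Only entropies of labels appear, so there is no dependence on $b$.

**Lemma A.2.** *Let $(\nu,f)$ have a finitely supported distribution. Given $(\nu,f)$, draw $\bar x\sim\nu^m$ and $W\sim\nu^{N_0}$ independently, where $N_0=J+J^2$ and $J=3m^2/\eta^2$. There are an integer $n\in[m,N_0]$, a random function $\hat g$ generated from $W_{\le n}$ and independent coins, and distributions $q(\cdot)=q(\cdot\mid\bar x,W_{\le n})$ on $\{0,1\}^m$, such that:*

*(a) The laws of $(\bar x,W_{\le n},f(\bar x))$ and of $(\bar x,W_{\le n},\bar y)$ with $\bar y\sim q$ are within total variation distance $\eta$.*

*(b) For every fixed $\bar x$, $W$ and Boolean function $g$, we have $\Pr[\hat g(\bar x)=g(\bar x)]\ge q(g(\bar x))$.*

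*Proof.* Given $(\nu,f)$, let $w_1,w_2,\dots$ be i.i.d. from $\nu$, and let $y_i=f(w_i)$. The pairs $(w_i,y_i)$ are exchangeable. Define

$$\Phi(j,n)=H(y_{\le j}\mid w_{\le n})\in[0,j],\qquad \varphi(j,n)=\Phi(j+1,n)-\Phi(j,n)\in[0,1],$$

for $j\le n$ and $j<n$ respectively.

Fix $j<n$. We may identify $W_{\le n}$ with $w_{\le n}$, and $\bar x$ with $(w_{n+1},\dots,w_{n+m})$. To define $q$, first draw $Y'$ from the conditional law of $y_{\le j}$ given $w_{\le n}$. Then label each entry $x$ of $\bar x$ independently, according to

$$\Pr\big[y_{n+1}=\cdot\mid w_{n+1}=x,\ w_{\le n},\ y_{\le j}=Y'\big]. \tag{A.1}$$

Conditional laws on null events are chosen arbitrarily. Let $q$ be the law of the resulting labeling, averaged over $Y'$.

To define $\hat g$, draw $Y'$ in the same way, and label every point of $\mathcal X$ independently by (A.1). Given $Y'$, the two probabilities in (b) are products of the same factors, except that $\hat g$ uses the factor of a repeated point only once. This proves (b).

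For (a), compare the true joint law of $(y_{\le j},f(\bar x))$ with the law of $(Y',\bar y)$, both conditional on $w_{\le n+m}$. Their expected KL divergence is cross entropy minus entropy. By exchangeability, it equals

$$\begin{aligned}
D(j,n)&=\Phi(j,n)+m\,\varphi(j,n+1)-\Phi(j+m,n+m)\\
&=\big[\Phi(j,n)-\Phi(j,n+m)\big]+\sum_{i=0}^{m-1}\big[\varphi(j,n+1)-\varphi(j+i,n+m)\big].
\end{aligned}$$

Now choose $j$ uniformly from $\{0,\dots,J-1\}$ and, independently, $n$ uniformly from $\{J,\dots,J+J^2-1\}$. A shift by at most $m$ changes the law of $j$ by at most $m/J$ in total variation, and the law of $n$ by at most $m/J^2$. Therefore

$$\mathbb E\,D(j,n)\le J\cdot\frac m{J^2}+m\left(\frac mJ+\frac m{J^2}\right)\le\frac{3m^2}{J}=\eta^2.$$

Fix a pair $(j,n)$ with $D(j,n)\le\eta^2$. Pinsker's inequality, followed by discarding $y_{\le j}$ and $Y'$, gives (a). ∎
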